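# How Much Global Information Does Ranking Need? Tight Communication Bounds for Non-Parametric Models in Crowd-Sourcing and Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking and estimation for an $n\times n$ bivariate isotonic matrix whose rows, and possibly columns, have been permuted. The best algorithms for this problem compare two rows with the help of the rest of the matrix. We determine how many bits of such global information are needed.

In our model, each of $\Theta(n^2)$ Bernoulli observations is held by a single agent, that of its row or that of its column. The agents write a total of $nb$ bits on a shared blackboard, in any number of rounds. For $\mathrm{polylog}(n)\le b\le\sqrt n$, we show that the optimal average squared error is $\widetilde\Theta(n^{-9/10}b^{-1/5})$ for ranking and $\widetilde\Theta(n^{-4/5}b^{-2/5})$ for estimating the matrix. The rates are the same for one unknown permutation, for two, and for strongly stochastically transitive matrices. The lower bounds are unconditional, and show that the minimax rate requires $n^{3/2-o(1)}$ bits.

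With one unknown permutation, our protocols run in polynomial time for every $b$. With two, they do so for ranking when $b$ is polylogarithmic and for estimation when $b\le n^{1/4}$. In the remaining range they use exhaustive search.

**Keywords:** Shape-constrained estimation, bivariate isotonic matrix, stochastic transitivity, communication complexity

## 1. Introduction

### 1.1. Background

Suppose that worker $i$ solves task $j$ with probability $M_{ij}$. A flexible way to model $M$ is to assume only that workers can be ordered by ability and tasks by difficulty. Then $M$ becomes *bivariate isotonic*, meaning nondecreasing along rows and columns, once it is suitably permuted. The same assumption on the winning probabilities in a tournament is called *strong stochastic transitivity* (SST).

Shah et al. (2016) showed that this flexibility costs almost nothing statistically. From $\Theta(n^2)$ observations, the minimax average squared error is $\widetilde\Theta(n^{-1})$, as in parametric models. Reaching this rate algorithmically has been much harder. Sorting by row sums gives $\widetilde O(n^{-1/2})$, and Mao et al. (2020) obtained $\widetilde O(n^{-3/4})$ by comparing rows in pairs.

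Liu and Moitra (2020) asked whether *global* information can help, and showed that it can. They pool many rows to decide where two rows should be compared. This gives $n^{-1+o(1)}$ when the column order is known and $n^{-5/6+o(1)}$ when it is not. Pilliat et al. (2023, 2024) reduced the losses to logarithms and treated general dimensions and sampling rates. Graf et al. (2024) obtained optimal rates for level sets. For two permutations, $5/6$ remains the best published polynomial-time exponent that we know of.

These results leave open how much pooling is necessary. The data in these applications is naturally spread out, since a worker or a player keeps its own record. In that setting, global information has an exact measure: the number of bits that are shared. If each worker has a fixed success probability, one average per worker already gives the rate $n^{-1}$. For the non-parametric model we ask:

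**Question 1** *What accuracy can be reached with a given number of shared bits?*

### 1.2. Our Results

We use the standard blackboard model, defined in Section 2. Agents may interact and compute without restriction, and only the total number of bits is limited.

**Theorem 1** *There is a constant $C$ such that the following holds for $\log^C n\le b\le\sqrt n$. In the model of Section 2, the minimax risks over protocols that write at most $nb$ bits are*
$$\widetilde\Theta\big(n^{-9/10}b^{-1/5}\big)\ \text{ for ranking},\qquad \widetilde\Theta\big(n^{-4/5}b^{-2/5}\big)\ \text{ for estimation}.$$
*This holds when only the rows are permuted, when both rows and columns are permuted, and for SST matrices.*

So the rate $n^{-1+o(1)}$ needs $n^{3/2-o(1)}$ bits, although a ranking can be written in $O(n\log n)$ bits. The second permutation changes neither rate. When $b$ is polynomially smaller than $\sqrt n$, ranking is polynomially easier than estimation.

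Much of the trade-off can be attained efficiently.

**Theorem 2** *The rates of Theorem 1 are attained in polynomial time in the following cases:*

1. *for both problems and all $b$, when only the rows are permuted;*
2. *for ranking with polylogarithmic $b$, in all three classes;*
3. *for estimation with $b\le n^{1/4}$, in all three classes.*

A centralized algorithm can simulate the agents. As a by-product we get a polynomial-time estimator with error $\widetilde O(n^{-9/10})$ for two unknown permutations (Appendix C).

Our lower bounds use the assumption that each observation has one holder. They do not cover a model in which both participants see the same outcome. We also do not determine the best rate for centralized polynomial-time algorithms.

**Related techniques.** From Liu and Moitra (2020) we take the plan of refining ordered blocks by locating jumps and then applying a spectral method. We also use their amortization over blocks and their dyadic decomposition of a permutation. The use of neighboring blocks to select columns is due to Pilliat et al. (2023, 2024), and working at one difference size at a time is close to Graf et al. (2024).

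Communication bounds for estimating a parameter common to all machines appear in Zhang et al. (2013), Braverman et al. (2016), Zhu and Lafferty (2018) and Acharya et al. (2023). Our estimation lower bound follows their approach. The ranking lower bound needs a different argument, because a row's rank is a private parameter that would take few bits to announce. That argument adapts ideas of Hadar et al. (2019) and Rahman and Wagner (2012).

## 2. Problem Setup

Let $\mathsf{Perm}$ be the set of matrices in $[0,1]^{n\times n}$ that become bivariate isotonic after permuting rows and columns. Let $\mathsf{Row}$ be the subset whose columns are already sorted, and $\mathsf{SST}$ the subset with $M_{ij}+M_{ji}=1$. Fix true orders of the rows and columns, breaking ties arbitrarily. In the upper bounds, $i<i'$ always refers to the true order.

For a row order $\hat\pi$, let $M_{\hat\pi}$ list the rows of $M$ in that order, and let $\pi$ be the true order. The *ranking loss* and the *estimation loss* are
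$$n^{-2}\|M_{\hat\pi}-M_\pi\|_F^2\qquad\text{and}\qquad n^{-2}\|\widehat M-M\|_F^2 .$$
The risk of a protocol is its largest expected loss over the class.

We take $n$ to be a large power of two and put $l=\log_2 n$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of $l$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Unmarked norms are Euclidean for vectors and operator norms for matrices.

### 2.1. Sampling and Communication Model

Fix a constant $\lambda>0$. There is one agent for each row and one for each column. For every entry in its row or column, an agent holds a $\mathsf{Poi}(\lambda)$ number of $\mathrm{Bernoulli}(M_{ij})$ observations. All of these are independent. This is the usual Poissonized model, with each observation handed to its row or its column by a fair coin.

The agents write bits on a public blackboard and may use public and private randomness. The next writer is determined by the board and the public randomness, as is the final output.

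## 3. Technical Overview

### 3.1. Where the Exponents Come From

Imagine that each row is a staircase with $y$ steps of height $1/y$, and that a better row takes its steps earlier. Row sums cannot detect a shift of much less than $\sqrt n$ columns. Missing such a shift costs about $\sqrt n/y$ per row.

To do better, a row must learn where its steps are. Divide the matrix into $y^2$ squares of side $n/y$. A report from one row about one square has signal-to-noise ratio $n/y^3$. Locating all steps even roughly therefore takes $y^5/n$ reports. This exceeds the budget when $y\approx(n^2b)^{1/5}$, which suggests ranking loss $1/(y\sqrt n)$ and estimation loss $1/y^2$.

### 3.2. The Lower Bound

A protocol could instead locate a few steps very precisely. To defeat this, we make the positions of the steps random at every dyadic scale.

A protocol could also let a row guide the other agents toward the steps that matter to it. To handle this, we reveal a less noisy copy of that row's data. Given this copy, the row's remaining noise is independent of everything else. The score for its rank is then an inner product between the inputs of two independent parties, which we control by an orthogonality argument.

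### 3.3. The Protocol

We refine ordered partitions of the rows and columns. Small groups of rows jointly locate their steps and then compare sums near those steps. In a large group, a small random sample of rows publishes about $y$ partial sums each, and these determine tests for the whole group.

With two permutations, the difficult error is a small raised corner in the intersection of two large groups. We show that such corners cannot escape the row tests and the column tests at the same time.

## 4. Basic Definitions

Fix $1\le b\le\sqrt n$. We describe a protocol using $\widetilde O(nb)$ bits. Dividing $b$ by a power of $l$ then gives the budget in Theorem 1. Set
$$T=l^{10},\qquad \tau=l^2T,\qquad W=100\,\tau T,\qquad \Delta=\tau\,(n/b^2)^{1/10}.$$
All definitions for rows apply to columns as well.

**Measurements.** Each agent splits its observations into $T$ independent batches by Poisson thinning. In a batch, estimate each entry by its first observation divided by the probability that there is one, or by zero if there is none. These estimates are independent, unbiased and $O(T)$ in size.

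For a public vector $v$ with $\|v\|\le1$, row $i$ *measures* $\langle v,M_i\rangle$ by evaluating it on a fresh batch and publishing an unbiased rounding to an integer. This costs $O(l)$ bits. The error is centered and $O(T)$-sub-Gaussian, so it is at most $\tau$ with all but negligible probability. Vectors with disjoint supports can share a batch and have independent errors.

**Cuts.** We maintain an ordered partition of a subset of the rows into *groups*. To *cut* a group along $v\ge0$, each of its rows measures its score $\langle v,M_i\rangle$. We then draw a uniformly shifted grid of spacing $W$. Rows whose report is within $\tau$ of a grid point are *discarded*. The others are divided among the grid intervals, which we call *buckets*.

The true score of a kept row lies in its bucket. Hence cuts respect the true order, and true scores in one bucket differ by at most $W$. Each cut discards a given row with probability at most $1/(50T)$.

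## 5. Algorithms

### 5.1. Meta Algorithm

**Algorithm 1**

1. Perform $l^2$ runs. Each run starts with one row group and one column group, and applies $7l$ rounds of REFINE. If the column order is known, the column groups are singletons and are never cut.
2. Output row and column orders consistent with every partition obtained.
3. To estimate $M$, apply QUADTREE to these orders.

Each agent uses fewer than $T$ batches and takes part in fewer than $T$ cuts. If a step is impossible or the budget is exceeded, we output anything. This will have negligible probability.

### 5.2. Refining the Partitions

We describe REFINE for rows. The same is done for columns. All steps refer to the groups at the start of the round. At the end we remove the discarded rows and take the common refinement of all cuts.

First cut every group along $n^{-1/2}\mathbf 1$. Then carry out the steps below for each power of two $y$ with $1\le y\le\sqrt n/\Delta$. Put
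$$h=1/y,\qquad r=\Delta^2y,\qquad\text{and note that}\quad y\le\Delta^4b,\quad 2r\le n. \tag{1}$$

**Step 1: Bands.** A group of size at least $r$ is *large*, and forms a *large band* by itself. Divide each maximal run of other groups greedily into *small bands* of size in $[r,2r)$, with at most one remainder of size below $r$. A band is *full* if its size is at least $r$. No two non-full bands are adjacent, so there are $O(n/r)$ bands. A *cell* is the product of a row band and a column band.

**Step 2: Jumps.** For a full column band $c$, let $\psi_c(i)$ be the mean of row $i$ over $c$. To *query* a full row band, ask $\lceil\tau^2y^2/r\rceil\le r$ of its rows to measure their means over $c$, and average the results.

Query the first and last full bands. Whenever the answers of two consecutive queried bands increase by more than $3h$, query the middle full band between them, if there is one.

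Let $\mathcal J(c)$ consist of the queried bands and the non-full bands next to them. If there is no full band, it consists of the only band. A *gap* of $c$ is a maximal run of bands outside $\mathcal J(c)$. For a band $a$ in a gap, let $\hat\psi_c(a)$ be the answer of the preceding queried band. Define $\mathcal J(a)$ and its gaps symmetrically for full row bands $a$.

**Step 3: Small bands.** Let $a$ be a small row band. We call the cell $(a,c)$ *loud* in the following cases.

- The band $c$ is large and $a\in\mathcal J(c)$.
- The band $c$ is small, and the nearest full bands $c^-<c<c^+$ satisfy one of three conditions: one of them does not exist, or $a\in\mathcal J(c^-)\cup\mathcal J(c^+)$, or $\hat\psi_{c^+}(a)-\hat\psi_{c^-}(a)>13h$.

Let $N_a$ be the set of columns in the loud cells of $a$. Cut each group in $a$ along the normalized indicator of $N_a$.

**Step 4: Large groups.** Let $a$ be a large row group. Its *segments* are its gaps and the bands in $\mathcal J(a)$. For each power of two $w\le4n$, take from every segment its longest suffix that consists of whole groups and has at most $w$ columns. These disjoint sets form a *family of features of width $w$*. Prefixes give a second family. Run SPLIT on $a$ with each family.

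### 5.3. Splitting a Large Group

**Setup.** Let $K=|a|$ and let the family have $m$ features. Define $f_i\in\mathbb R^m$ by
$$f_i(Q)=w^{-1/2}\sum_{j\in Q}M_{ij}.$$
These vectors form a chain in the entrywise order. We can cut $a$ by the score $\langle z,f_i\rangle$ for any unit vector $z\ge0$.

Put each row of $a$ in a sample $S$ with probability $q=\min(1,b/y)$, and set $k=qK$. The *main bucket* of a cut is the one with more than $3K/4$ rows. If a cut has none, SPLIT stops. Let $S^\circ$ consist of the sampled rows whose reports were within $\tau$ of the main bucket in all cuts of this call so far. Define
$$\Sigma=k^{-2}\sum_{\{i,i'\}\subset S^\circ}(f_i-f_{i'})(f_i-f_{i'})^\top .$$
To form an estimate $\widehat\Sigma$, the sampled rows measure their feature vectors twice. We use one copy in each of the two factors.

**Step 1: Elimination.** Let $\mathcal R$ be the set of all features. Repeat the following until $\mathcal R$ is empty.

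1. Cut $a$ along the uniform unit vector on $\mathcal R$.
2. Form a fresh $\widehat\Sigma$.
3. Keep in $\mathcal R$ the $\lfloor|\mathcal R|/4\rfloor$ features with the largest $\widehat\Sigma_{QQ}$, and the $\lfloor|\mathcal R|/4\rfloor$ features with the largest $\sum_{Q'\in\mathcal R}\widehat\Sigma_{QQ'}$.

**Step 2, spectral version.** Form a fresh $\widehat\Sigma$ and symmetrize it. For each $s=\min(2^j,m)$ with $0\le j\le l$, draw $l^2$ random unit vectors $z$ from the span of its top $s$ eigenvectors. Cut along the entrywise absolute value $|z|$ of each.

**Step 2, exhaustive version.** The rows of $S$ measure their feature vectors, giving a matrix $X$. Find a matrix $\widehat F$ whose rows $\hat f_i$ form a chain and which satisfies
$$\|(X-\widehat F)_A\|\le\tau(\sqrt{|A|}+\sqrt m)\quad\text{for every set of rows }A\subset S. \tag{2}$$
Let $\hat f_*$ be the median of the chain. For each $\gamma=1,2,4,\dots$ and each side of the median, take the nearest row with $\|\hat f_i-\hat f_*\|\ge\gamma$, if there is one. Cut along $|\hat f_i-\hat f_*|$, normalized. This makes $O(l)$ cuts.

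The exhaustive version is the only part of our protocol that does not run in polynomial time.

### 5.4. From Orders to an Estimate

QUADTREE arranges $M$ in the estimated orders. Let $N$ be the largest power of four that is at most $(n^2b)^{2/5}$. Initially all $N$ dyadic squares of side $n/\sqrt N$ are active.

At side length $s$, consider the two diagonal neighbors $Q^-$ and $Q^+$ of each active square $Q$, where $Q^-$ has the smaller indices. Estimate the mean of each using $\min(s,\lceil nb/N\rceil)$ of its rows, chosen at random. Use $0$ for a missing $Q^-$ and $1$ for a missing $Q^+$.

Subdivide the $N$ active squares with the largest estimated increase from $Q^-$ to $Q^+$, and make their children active. Fill every other active square with the estimate for $Q^-$. When $s=1$, fill the remaining active entries with $0$.

## Appendix A. Analysis of the Subroutines

The statements in Appendices A and B hold simultaneously for all calls, with all but negligible probability. Fix a round and a scale $y$.

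**Lemma 3** *For each full band $c$ we have $|\mathcal J(c)|=O(yl)$. On each gap, $\psi_c$ varies by at most $5h$ and is within $6h$ of $\hat\psi_c$. The loud cells have total area $\widetilde O(nyr)$. On a cell of two small bands that is not loud, $M$ varies by at most $25h$.*

**Proof** Generate the answers to all possible queries in advance. Each is within $h$ of the average of $\psi_c$ over the rows asked, and these averages increase from band to band. A bisected interval therefore has true increase more than $h$. At most $y$ intervals are bisected at each of the $O(l)$ depths.

A gap lies between two queried bands whose answers increase by at most $3h$. This gives the bounds $5h$ and $6h$. The bound $25h$ follows from $\psi_{c^-}(i)\le M_{ij}\le\psi_{c^+}(i)$ for $j\in c$.

For large $c$, the loud cells have area $O(ylr|c|)$. For small $c$, the first two conditions account for $O(yln/r)$ cells in total. The third condition implies $\psi_{c^+}(i)-\psi_{c^-}(i)>h$ for $i\in a$. The intervals $[c^-,c^+]$ have bounded overlap, so this happens for $O(y)$ bands $c$ per band $a$. Each of these cells has area at most $4r^2$. ∎

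In particular, every family has $m\lesssim y$ features. We can now count bits. By (1), the queries cost
$$\widetilde O\big((n/r)\,y\,(1+y^2/r)\big)=\widetilde O(n+ny/\Delta^4)=\widetilde O(nb).$$
The sample in a call to SPLIT writes $\widetilde O(qKy)=\widetilde O(Kb)$ bits. The cuts cost $\widetilde O(n)$. QUADTREE costs $\widetilde O(nb)$ because $N\le n$.

If a group $a$ contains a new group of size more than $3|a|/4$ at the end of the round, we call that new group its *core*. For a large group of size $K$, put
$$\beta=\Delta^2\sqrt{y/K}.$$
Then $\beta\le\Delta$. Since $1/q\le\Delta^4$, we also have $m/k\lesssim\beta^2$.

**Lemma 4** *Let $i<i'$ be rows in the core of a large group, and let $u=f_{i'}-f_i$ for one of its families. Then*

*(a) $\|u\|_1\lesssim\sqrt y$.*

*Consider the set of core rows at most $i$ and the set of core rows at least $i'$. If one has at least $K/10$ elements and the other has at least $pK\ge\Delta y$ elements, then*

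*(b) $\|u\|^2\lesssim(1+\beta)/p$;*

*(c) $\|u\|^2\lesssim\kappa(p)+\beta/p$, where $\kappa(p)=1$ in the exhaustive version and $\kappa(p)=p^{-1/3}$ in the spectral version.*

**Proof** The first cut of SPLIT gives $\|u\|_1\le W\sqrt m$, which is (a).

Since $q\Delta y\ge l^2$, every interval of at least $\Delta y$ rows of $a$ contains between $0.9$ and $1.1$ times its expected number of sampled rows. Let the *hull* be the interval of $a$ spanned by the core. In every cut, the true scores of the hull lie in the main bucket. So the sampled rows of the hull stay in $S^\circ$, and they make up more than $0.6$ of $S$.

Let $A_-$ be the sampled rows of the hull that are at most $i$, and $A_+$ those that are at least $i'$. One set has size $\Omega(k)$ and the other has size $\Omega(pk)$. Let $\bar u\ge u\ge0$ be the difference of their mean feature vectors. Keeping only the pairs in $A_-\times A_+$ and applying Jensen's inequality gives
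$$\Sigma\succeq\Omega(p)\,\bar u\bar u^\top. \tag{3}$$

*Proof of (b).* Let $F$ be the feature matrix of $S^\circ$, let $P$ be the centering projection, and let $Z_1,Z_2$ be the two noise matrices. Then $\Sigma=|S^\circ|k^{-2}F^\top PF$ and
$$\widehat\Sigma-\Sigma=|S^\circ|k^{-2}\big(F^\top PZ_2+Z_1^\top PF+Z_1^\top PZ_2\big). \tag{4}$$
Apply sub-Gaussian tail bounds, conditioning on $Z_2$ in the last term. For fixed unit vectors $x,z$ we get
$$|x^\top(\widehat\Sigma-\Sigma)z|\lesssim k^{-1/2}\big(1+\sqrt{x^\top\Sigma x}+\sqrt{z^\top\Sigma z}\big).$$

Consider one elimination step. Let $z$ be uniform on $\mathcal R$, and put $G_Q=\sum_{Q'\in\mathcal R}\Sigma_{QQ'}$. After the cut, the true scores on $S^\circ$ vary by at most $2W$, so
$$|\mathcal R|^{-1}\sum_{Q\in\mathcal R}G_Q=z^\top\Sigma z\lesssim1 .$$
The entries of $\Sigma$ are nonnegative because the $f_i$ form a chain. Hence $0\le\Sigma_{QQ}\le G_Q$. The errors in the two statistics satisfy
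$$|\widehat\Sigma_{QQ}-\Sigma_{QQ}|\lesssim1+\sqrt{\Sigma_{QQ}},\qquad|\widehat G_Q-G_Q|\lesssim\beta\big(1+\sqrt{\Sigma_{QQ}}\big).$$

By Markov's inequality, all but $\lfloor|\mathcal R|/8\rfloor$ features have $G_Q\lesssim1$. These have $\widehat\Sigma_{QQ}\lesssim1$ and $\widehat G_Q\lesssim1+\beta$. A dropped feature is outside the top quarter in both statistics, so it obeys the same two bounds. The first gives $\Sigma_{QQ}\lesssim1$, and then the second gives $G_Q\lesssim1+\beta$.

The entries of $\Sigma$ only decrease as $S^\circ$ shrinks. At the end of the elimination, the features dropped in any one step thus index a diagonal block with row sums $\widetilde O(1+\beta)$. There are $O(l)$ such blocks and $\Sigma\succeq0$, so
$$\|\Sigma\|\lesssim1+\beta.$$
Together with (3), this proves (b). It also proves (c) when $\beta\ge1$, so assume $\beta<1$ from now on.

*Proof of (c), spectral version.* Take $\Sigma$ at the end of the elimination, so that $\|\Sigma\|\lesssim1$. We claim that its eigenvalues satisfy $\lambda_s(\Sigma)\lesssim s^{-2}$.

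Split $S^\circ$ at its median. Divide each half into $O(l)$ pieces, each consisting of the rows whose position from the nearer end lies in a dyadic range $[\rho,2\rho)$. Let $u'\ge0$ be the difference between the outermost row of a piece and the median. Then $\Sigma\ge\Omega(\rho/k)\,u'u'^\top$ entrywise, which gives $\rho\|u'\|^2\lesssim k$.

Divide the piece into at most $t$ runs of at most $\lceil\rho/t\rceil$ consecutive rows, and replace each row by the first row of its run. The ranges of the runs are nonnegative vectors with sum at most $u'$. So the squared error is at most $(\rho/t)\|u'\|^2\lesssim k/t$. Thus $F$ is within squared Frobenius distance $\widetilde O(k/t)$ of a matrix of rank $O(tl)$. The eigenvalues of $\Sigma$ beyond the first $O(tl)$ therefore sum to $\widetilde O(1/t)$, which proves the claim.

Applying sub-Gaussian bounds to (4) over nets of the unit sphere in $\mathbb R^m$ gives
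$$\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{m/k}+m/k\lesssim\beta .$$
Let $V$ be the projection onto the top $s$ eigenvectors. By Weyl's inequality, $\|(I-V)\Sigma(I-V)\|\lesssim s^{-2}+\beta$. Then (3) gives
$$\|(I-V)\bar u\|^2\lesssim(s^{-2}+\beta)/p.$$

There are at most $n^4$ possible pairs of intervals $A_\pm$. For each pair, one of the $l^2$ random vectors satisfies $|\langle z,\bar u\rangle|\ge\|V\bar u\|/(2\sqrt s)$. Our pair lies in the hull, so $|\langle z,\bar u\rangle|\le\langle|z|,\bar u\rangle\le W$. Hence
$$\|\bar u\|^2\lesssim s+(s^{-2}+\beta)/p,$$
where the second term is absent if $s=m$. Choose $s$ within a factor of two of $\min(m,p^{-1/3})$.

*Proof of (c), exhaustive version.* The true feature matrix satisfies (2), by the standard norm bound for sub-Gaussian matrices and a union bound over $A$. So $\widehat F$ exists. For every $A\subset S$ and every unit vector $z$, it satisfies
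$$\operatorname{avg}_{i\in A}|\langle z,\hat f_i-f_i\rangle|\lesssim1+\sqrt{m/|A|}. \tag{5}$$

Let $z$ be a cutting direction. By (5) with $A=S$, nine tenths of the sample have $|\langle z,\hat f_i-f_i\rangle|\lesssim1$. So more than half of the fitted scores are within $\widetilde O(1)$ of the main bucket. The same then holds for their median $\langle z,\hat f_*\rangle$.

By the choice of the directions and the chain property,
$$\|\hat f_i-\hat f_*\|\le1+2\sum_z|\langle z,\hat f_i-\hat f_*\rangle| .$$
Average this over $A_\pm$ and use (5), first for each cutting direction and then to pass from $\hat f_i$ to $f_i$. The mean of $f_i$ over $A_\pm$ is within $\widetilde O(1+\sqrt{m/|A_\pm|})$ of $\hat f_*$. Therefore $\|\bar u\|^2\lesssim1+\beta^2/p\le1+\beta/p$. ∎

## Appendix B. Analysis of One Round

Call a row or column *stable* in a round if it belongs to the core of its group. Put $\Delta_*=\Delta$ if the column order is known or the exhaustive version is used. Otherwise put $\Delta_*=\Delta+n^{1/10}$.

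**Proposition 5** *Let $\mathcal M$ be any set of disjoint pairs of rows such that each pair lies in one core. Then*
$$\sum_{\{i,i'\}\in\mathcal M}\ \sum_{j\text{ stable}}(M_{i'j}-M_{ij})^2\lesssim n\Delta_* .$$

### B.1. Deviations in Large Groups

Fix a scale $y$. Divide the core of a large row group $a$ into four consecutive quarters, as evenly as possible. Each has at least $K/10$ rows. Let $\phi^-$ and $\phi^+$ be the mean rows of the second and third quarters. Define the nonnegative *deviation*
$$\delta_i=\begin{cases}M_i-\phi^-&\text{if $i$ is in the upper half of the core},\\ \phi^+-M_i&\text{if $i$ is in the lower half}.\end{cases}$$
Write $\delta_i(Q)=\sum_{j\in Q}\delta_i(j)$. Define $\delta'_j$ symmetrically for columns.

Any two rows of the core satisfy $|M_i-M_{i'}|\le\delta_i+\delta_{i'}$. Since every row is nondecreasing, Lemma 3 shows that $\phi^\pm$ vary by at most $50h$ on each gap of $a$.

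The *depth* of a row is its position counted from the top of the core if it is in the upper half, and from the bottom otherwise. Rows of depth below $\Delta y$ are *extreme*. The $\ell_1$ diameters of the groups sum to at most $n$, so
$$\sum_{i\text{ extreme}}\|\delta_i\|_1\le2n\Delta y. \tag{6}$$

For a family of width $w$, put $e_i(Q)=\delta_i(Q)/\sqrt w$. In the upper half, $0\le e_i\le f_i-f_{i_0}$, where $i_0$ is the first row of the second quarter. The lower half is symmetric. So Lemma 4(a) applies to $e_i$. If $i$ is not extreme, then (b) and (c) also apply, with $p=\mathrm{depth}(i)/K$.

Let $g_w(x)=\min(x^2/w,\ hx)$, an increasing superadditive function on $[0,\infty)$. Use (6) for the extreme rows, and sum Lemma 4(b) over the other depths. This gives
$$\sum_{a}\ \sum_{\text{families}}\ \sum_{i\in\text{core}(a)}\ \sum_Q g_w(\delta_i(Q))\lesssim n\Delta. \tag{7}$$

A large column group $c$ is *visible from $a$* if it is contained in a feature of $a$ of width at most $4|c|$. Every large band in $\mathcal J(a)$ is visible.

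**Lemma 6** *There are $\widetilde O(n\Delta y^2)$ entries $(i,j)$ such that $i$ is in the core of a large group $a$, column $j$ is not in a large group visible from $a$, and $\delta_i(j)\ge51h$.*

**Proof** Let $w_0\in[2r,4r)$ be a power of two. By Lemma 4(a), the total deviation of row $i$ on the features of width $w_0$ is $\widetilde O(\sqrt{ry})=\widetilde O(\Delta y)$. These features therefore contribute $\widetilde O(\Delta y^2)$ entries per row. They include the small bands in $\mathcal J(a)$, so only the gaps remain.

Let $i$ be in the upper half. The lower half is treated in the same way with prefixes. In a given gap, take the first column with $\delta_i(j)\ge51h$. All later columns of the gap have deviation at least $h$. Let $c$ be the group of that first column, and let $x$ be the number of columns in later groups of the gap.

If $x>0$, these columns lie in a feature $Q$ of width $w\in[x,2x)$. Then $g_w(\delta_i(Q))\ge h^2x/2$. By (7), the values of $x$ sum to $\widetilde O(n\Delta y^2)$ over all rows and gaps.

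This also accounts for the columns of $c$ when $|c|\le x$. Otherwise $c$ and the later groups have fewer than $2|c|$ columns together. Then $c$ is visible if it is large, and lies in a feature of width $w_0$ if it is not. ∎

### B.2. Corners

Suppose that large groups $a$ and $c$ both have cores and are visible from each other. Let $t_{ac}$ be the entry in the last row of the lower half of $\text{core}(a)$ and the last column of the lower half of $\text{core}(c)$.

**Lemma 7** *Over all such pairs $(a,c)$, there are $\widetilde O(n\Delta_*y^2)$ entries in $\text{core}(a)\times\text{core}(c)$ with $|M_{ij}-t_{ac}|\ge3h$.*

**Proof** If the column order is known, there are no large column groups and there is nothing to prove. Otherwise, by symmetry, we count only entries that are at least $t_{ac}+3h$.

In each cell these entries form an upper set. If the set is nonempty, a harmonic sum shows that it contains a rectangle holding an $\Omega(1/l)$ fraction of it. The rectangle consists of the top $\rho$ core rows and the top $\rho'$ core columns. Losing a constant factor, we may assume that it lies in the upper halves and that $\rho,\rho'$ are powers of two. It suffices to bound the sum of $\rho\rho'$ over the cells.

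*Rectangles that extend across a group.* Let $A$ be the second quarter of $\text{core}(a)$. Suppose that more than half of the entries in the rows $A$ and the top $\rho'$ columns exceed $t_{ac}+2h$. Each such entry has $\delta'_j(i)\ge h$, because the entries of row $i$ in the second quarter of columns are at most $t_{ac}$.

Let column $j$ have $n_j$ such entries. Let $w\in[|a|,4|a|]$ be a width at which $a$ is visible from $c$. By Cauchy–Schwarz,
$$\sum_jg_w(\delta'_j(a))\ge\frac{h^2}{w}\sum_jn_j^2\ge\frac{h^2|A|^2\rho'}{4w}=\Omega(h^2\rho\rho').$$
By (7) for columns, such cells contribute $\widetilde O(n\Delta y^2)$. The same holds with rows and columns exchanged.

In each remaining cell, the definition of the deviations gives
$$\delta_i(c)\ge h\rho'/2\ \text{ for the top $\rho$ rows},\qquad\delta'_j(a)\ge h\rho/2\ \text{ for the top $\rho'$ columns}. \tag{8}$$
By (6) and (8), the cells with $\rho<\Delta y$ or $\rho'<\Delta y$ contribute $O(n\Delta y^2)$.

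*The remaining corners.* Classify the other cells by $\rho$ and $\rho'$, by the dyadic ranges $|a|\in[K,2K)$ and $|c|\in[K',2K')$, and by the widths and sides of two families that witness visibility. There are $\widetilde O(1)$ classes. For a class with $\nu$ cells, put
$$\Gamma=\nu\rho\rho'h^2/n,\qquad p=\rho/K,\qquad p'=\rho'/K'.$$
We must show that $\Gamma\lesssim\Delta_*$. By symmetry, assume $p\le p'$.

Some column group lies in at least $\nu K'/n$ cells of the class. Apply (8) and Lemma 4(a) to its column of depth $\rho'$:
$$\frac{\nu K'}{n}\cdot\frac{h\rho}{\sqrt K}\lesssim\sqrt y,\qquad\text{that is,}\qquad\Gamma\sqrt{y/K}\lesssim p'. \tag{9}$$

Likewise, some row group lies in at least $\nu K/n$ cells of the class. By (8), its row $i$ of depth $\rho$ satisfies
$$\|e_i\|^2\gtrsim\frac{\nu K}{n}\cdot\frac{h^2\rho'^2}{K'}=\frac{\Gamma p'}{p}\ge\Gamma,\qquad\|\delta_i\|_1\gtrsim\frac{\nu K}{n}h\rho'=\frac{\Gamma y}{p}. \tag{10}$$
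Lemma 4(c) now gives $\Gamma p'/p\lesssim\kappa(p)+\beta/p$.

If the second term dominates, then $\Gamma p'\lesssim\Delta^2\sqrt{y/K}$. Combining this with (9) gives $\Gamma^2\lesssim\Delta^2$.

If the first term dominates, then $\Gamma\lesssim\kappa(p)$, which finishes the exhaustive case. In the spectral case it gives $1/p\gtrsim\Gamma^3$. Also $\Gamma\lesssim\|e_i\|_1^2\lesssim y$. The cut along $n^{-1/2}\mathbf 1$ gives $\|\delta_i\|_1\lesssim\sqrt n$. Hence (10) yields $\sqrt n\gtrsim\Gamma y/p\gtrsim\Gamma^5$, so $\Gamma\lesssim n^{1/10}$. ∎

### B.3. Proof of Proposition 5

For a pair $i<i'$ in $\mathcal M$ and a stable column $j$, write $D=M_{i'j}-M_{ij}$. We claim that at each scale,
$$\#\{(\{i,i'\},j):D\ge200h\}\lesssim n\Delta_*y^2. \tag{11}$$
Let $(a,c)$ be the cell containing the two entries. At least one of the following cases applies.

1. *The band $a$ is large, and $c$ is not a large group visible from $a$.* Here $D\le\delta_i(j)+\delta_{i'}(j)$, so Lemma 6 applies.
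2. *The band $c$ is large, and $a$ lies in a gap of $c$ and is not a large group visible from $c$.* The reference columns of $c$ vary by at most $50h$ on $a$. So $D\le\delta'_j(i)+\delta'_j(i')+50h$, and Lemma 6 for columns applies.
3. *Both bands are large and visible from each other.* One of the two entries differs from $t_{ac}$ by at least $3h$, so Lemma 7 applies.
4. *Both bands are small and the cell is not loud.* Then $D\le25h$.
5. *The cell is loud.* The cut in Step 3 gives $\sum_{j\in N_a}D\le W\sqrt{|N_a|}$ for each pair. By Cauchy–Schwarz and Lemma 3, the count is at most
$$yW\sum_a|a|\sqrt{|N_a|}\lesssim y\sqrt{n\cdot nyr}=n\Delta y^2.$$

The pairs are disjoint, so each entry is charged at most once in each case. This proves (11).

Multiply (11) by $h^2$ and sum over the scales. This bounds the contribution of all differences above $400\Delta/\sqrt n$. For each pair, the cut along $n^{-1/2}\mathbf 1$ gives $\sum_jD\le W\sqrt n$. So the smaller differences contribute $\widetilde O(\Delta)$ per pair. ∎

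## Appendix C. Completing the Upper Bounds

The next lemma uses the dyadic decomposition of Liu and Moitra (2020).

**Lemma 8** *For any row order $\hat\pi$,*
$$\|M_{\hat\pi}-M_\pi\|_F^2\le2l^2\max_{\mathcal M}\sum_{\{i,i'\}\in\mathcal M}\|M_i-M_{i'}\|^2,$$
*where $\mathcal M$ ranges over sets of disjoint pairs that $\hat\pi$ inverts.*

**Proof** Obtain $\pi_s$ by correctly sorting each of the $2^s$ dyadic blocks of $\hat\pi$. Then $\pi_0=\pi$ and $\pi_l=\hat\pi$.

In passing from $\pi_s$ to $\pi_{s+1}$, equally many rows move up and down between the two halves of each block. Pair them off. Each pair is inverted by $\hat\pi$. Swapping these pairs in $M_{\pi_s}$ changes it by $2\sum\|M_i-M_{i'}\|^2$ in squared norm. Sorting within the halves then produces $M_{\pi_{s+1}}$. By the rearrangement inequality, this sorting does not increase the distance to $M_{\pi_s}$. The triangle inequality over $s$ finishes the proof. ∎

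**Ranking.** Any two rows $i,i'$ and any column $j$ all survive a given run with probability at least $47/50$, whatever happened before. So with all but negligible probability, every such triple survives some run.

The group of a surviving row or column shrinks by a factor of at least $4/3$ whenever it is not stable. This can happen at most $3l$ times. Thus $i$ and $j$ are both stable in one of the $7l$ rounds.

If the output inverts $i$ and $i'$, they were never separated, so in that round they share a core. Summing Proposition 5 over all rounds of all runs therefore bounds the right side of Lemma 8. The ranking risk is $\widetilde O(\Delta_*/n)$, and the same holds for columns.

**Lemma 9** *Let $M^*$ be the correctly sorted matrix. Suppose that $M$, arranged in the estimated orders, equals $M^*+E$. Then QUADTREE satisfies*
$$\mathbb E\|\widehat M-M\|_F^2\lesssim\|E\|_F^2+n^{6/5}b^{-2/5}.$$

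**Proof** Fix a side length $s$, and choose the random rows of every square in advance. Let $\mu_Q$ be the mean of $M^*$ on the chosen rows of $Q$, and let $\mu_Q+\epsilon_Q$ be the estimate. We query $O(N)$ squares and $s\le n/\sqrt N$, so
$$s^2\,\mathbb E\sum_Q\epsilon_Q^2\lesssim\|E\|_F^2+N\Big(1+\frac{sN}{nb}\Big)\le\|E\|_F^2+N+\frac{N^{3/2}}b .$$

On $Q$, the matrix $M^*$ lies between $\mu_{Q^-}$ and $\mu_{Q^+}$. Put $\gamma_Q=\mu_{Q^+}-\mu_{Q^-}\ge0$. Telescoping along diagonals gives $\|\gamma\|_1\le4n/s$. After the $N$ largest active entries of $\gamma$ are removed, the squares of the others sum to at most $\|\gamma\|_1^2/N$.

The algorithm instead removes the $N$ largest estimates. This choice minimizes the remaining sum of squared positive parts of the estimates. So the sum of $\gamma_Q^2$ over the filled squares is $O(\|\gamma\|_1^2/N+\sum_Q\epsilon_Q^2)$.

The squares filled at this level thus have expected squared error $\widetilde O(\|E\|_F^2+n^2/N+N+N^{3/2}/b)$. The last level adds at most $4N$. Now substitute $N\asymp(n^2b)^{2/5}\le n$. ∎

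By the triangle inequality, $\mathbb E\|E\|_F^2\lesssim n\Delta_*$. The two risks are therefore
$$\widetilde O(\Delta_*/n)\qquad\text{and}\qquad\widetilde O\big(\Delta_*/n+n^{-4/5}b^{-2/5}\big).$$

When $\Delta_*=\Delta$, these are the upper bounds of Theorem 1 and Theorem 2(1). The spectral version always has $\Delta_*\lesssim n^{1/10}$. This gives Theorem 2(2). It also gives Theorem 2(3), because $n^{-9/10}\le n^{-4/5}b^{-2/5}$ for $b\le n^{1/4}$. Running the spectral version with $b=\sqrt n$ gives the centralized estimator with error $\widetilde O(n^{-9/10})$.

## Appendix D. Lower Bounds

We prove the lower bounds for $\mathsf{Row}$ and $1\le b\le3\sqrt n$, and then transfer them to $\mathsf{SST}$. Here $C$ denotes a constant that may change from line to line, and information is measured in nats.

### D.1. Two Facts About Protocols

Let $M_{ij}=\Phi(\theta_{ij}/\sqrt l)$, where $\theta_{ij}\in[0,1]$ and $\Phi$ is the standard normal distribution function. Give each agent its row or column of $\theta$ with independent $N(0,1)$ noise.

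By sufficiency, an agent can turn one $N(\theta_{ij},1)$ variable into $l$ independent $N(\theta_{ij},l)$ variables. Their signs are $\mathrm{Bernoulli}(M_{ij})$. So the agents can simulate their original data unless a Poisson count exceeds $l$, which has negligible probability. Squared differences in $M$ are at least $\Omega(1/l)$ times those in $\theta$. It therefore suffices to work with Gaussian data.

We bound Bayes risks, so we may take the protocol to be deterministic. Let $\Pi$ be its transcript, of length at most $B=nb$. Let $b_\alpha$ be the number of bits written by agent $\alpha$.

Independent inputs $X_\alpha$ remain independent given any prefix of $\Pi$. This has two standard consequences.

- We have $I(X_\alpha;\Pi)\le\mathbb Eb_\alpha$.
- For centered functions $f_\alpha(X_\alpha)$, the variables $\mathbb E[f_\alpha\mid\Pi]$ are orthogonal. Indeed, they are the endpoints of martingales of which only one moves at each step.

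We also use the following form of the Donsker–Varadhan inequality. If $Z$ is a standard Gaussian vector or a uniform sign, then for any random variable $U$,
$$\mathbb E\|\mathbb E[Z\mid U]\|^2\le2I(Z;U). \tag{12}$$

The first lemma is a version of the distributed data processing inequality of Braverman et al. (2016). Write $\mathsf H^2(P,P')=1-\sum\sqrt{PP'}$.

**Lemma 10** *Fix $\theta$, and consider perturbations $e$ of $\theta$ with disjoint supports. Suppose each has norm at most $\varepsilon\le1/l$ in every row and every column. Let $P$ and $P_e$ be the laws of $\Pi$ under $\theta$ and $\theta+e$. Then*
$$\sum_e\mathsf H^2(P,P_e)\le Cl^2\varepsilon^2B+n^{-\omega(1)}.$$

**Proof** Fix $e$. Let $e_\alpha$ be the part seen by agent $\alpha$, and let $Z_\alpha$ be that agent's noise. Its likelihood ratio is $L_\alpha=\exp(\langle e_\alpha,Z_\alpha\rangle-\|e_\alpha\|^2/2)$. Put $x_\alpha=\mathbb E[L_\alpha\mid\Pi]-1$, so that $P_e/P=\prod_\alpha(1+x_\alpha)$.

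With $s=\sum x_\alpha$ and $t=\sum x_\alpha^2$, we have
$$\sqrt{P_e/P}\ge1+s/2-s^2-5t.$$
For $t\le1/4$ this follows from $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$. For $t>1/4$ the right side is negative. Since $\mathbb Es=0$ and $\mathbb Es^2=\mathbb Et$, we get $\mathsf H^2(P,P_e)\le6\,\mathbb Et$.

On the event $|\langle e_\alpha,Z_\alpha\rangle|\le\varepsilon l$ we have $|L_\alpha-1|\le C\varepsilon l$. The complement contributes a negligible second moment. Pinsker's inequality then gives
$$\mathbb Ex_\alpha^2\le Cl^2\varepsilon^2I(\langle e_\alpha,Z_\alpha\rangle;\Pi)+n^{-\omega(1)}.$$
The variables $\langle e_\alpha,Z_\alpha\rangle$ are independent over all $e$ and $\alpha$. So these mutual informations sum to at most $B$. ∎

The second lemma is a second-moment counterpart of the tensorization argument of Hadar et al. (2019).

**Lemma 11** *Let $\eta$ be uniform on $\{\pm1\}^y$ with $y\le n$, and let $\zeta\sim N(0,I_y)$ be independent of $\eta$. Suppose they are also independent given $U$. Then*
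$$\mathbb E\big(\mathbb E[\langle\eta,\zeta\rangle\mid U]\big)^2\le2I(\zeta;U)+2l^2I(\eta;U)+n^{-\omega(1)}.$$

**Proof** Reveal the coordinates of the two vectors in opposite orders. Put
$$\bar\eta_c=\mathbb E[\eta_c\mid U,\eta_{>c}],\qquad\bar\zeta_c=\mathbb E[\zeta_c\mid U,\zeta_{<c}],\qquad D_c=(\eta_c-\bar\eta_c)(\zeta_c-\bar\zeta_c).$$

Given $U$, expectations factor into an $\eta$ part and a $\zeta$ part. So the $D_c$ are orthogonal to each other and to all functions of $U$. Moreover $\mathbb E[\eta_{c'}\zeta_{c'}D_c]=0$ for $c'\ne c$, because the $\eta$ factor vanishes when $c'>c$ and the $\zeta$ factor vanishes when $c'<c$. Hence $\mathbb E[\langle\eta,\zeta\rangle D_c]=\mathbb ED_c^2$.

Since $\mathbb E\langle\eta,\zeta\rangle^2=y$, Bessel's inequality bounds the left side of the lemma by
$$\sum_c(1-\mathbb ED_c^2)=\sum_c\mathbb E\bar\zeta_c^2+\sum_c\mathbb E\big[\bar\eta_c^2(\zeta_c-\bar\zeta_c)^2\big].$$
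By Jensen's inequality, $\zeta_c-\bar\zeta_c$ is $O(1)$-sub-Gaussian. So the last sum is at most $l^2\sum_c\mathbb E\bar\eta_c^2$ plus a negligible term. Now apply (12) and the chain rule. ∎

### D.2. Staircases That Are Random at Every Scale

We choose new parameters for this construction:
$$y=\lceil l(n^2b)^{1/5}\rceil,\qquad h=1/y,\qquad d=\lfloor\sqrt n/l^5\rfloor,\qquad H=2ld.$$
Choose $L$ with $n/4<y2^Ld\le n/2$. Then $1\le L<l$, and
$$n^2bh^5\le l^{-5},\qquad nh^3\le n^{-1/5},\qquad bh^2\le n^{-1/2}. \tag{13}$$

Index the columns from $0$ and divide them into *slots* of width $d$. Divide the rows into $\lfloor n/H\rfloor$ *strips* of height $H$, indexed by $k\ge0$. Set $\theta=1$ on any leftover rows.

Draw independent uniform bits $\xi_{c,\ell,t}$ for $0\le c<y$, $0\le\ell<L$ and $t\ge0$. We call $\ell$ the *level* of the bit. In strip $k$, step $c$ lies in slot
$$x_{c,k}=c2^L+k+\sum_{\ell<L}2^\ell\big(\lfloor k/2^\ell\rfloor+\xi_{c,\ell,\lfloor k/2^\ell\rfloor}\big).$$
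Draw an independent uniform $\sigma_i\in[0,1]$ for each row $i$ in a strip. If $i$ is in strip $k$, set
$$\theta_{ij}=h\sum_c\operatorname{clip}\big(x_{c,k}+\sigma_i-\lfloor j/d\rfloor\big),$$
where $\operatorname{clip}$ truncates to $[0,1]$.

All these slots fit inside the matrix, since $y2^L+(L+1)n/H\le n/d$. Each summand in $x_{c,k}$ is nondecreasing in $k$, so $x_{c,k+1}\ge x_{c,k}+1$. The rows therefore form a chain, ordered first by strip and then by $\sigma_i$. After reversing the columns, $M\in\mathsf{Row}$.

Within a strip, step $c$ is uniform on a window of $2^L$ slots, and the windows of different steps are disjoint. So flips of different bits of one level have disjoint supports. A flip at level $\ell$ has squared norm at most
$$\varepsilon_\ell^2=h^22^\ell H\le lnh^3\le l^{-2}$$
in every row and column. Lemma 10 thus applies to the flips of any one level.

### D.3. The Lower Bound for Estimation

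Fix $\sigma$ and all bits, except those of level $L-1$ that govern a complete set of $2^{L-1}$ strips. There are $\Omega(y^2/l)$ such bits. They control disjoint sets of entries of equal size. Taking $\sigma=0$, they control $\Omega(n^2)$ entries in total, and a flip changes each entry it controls by $h$.

By Lemma 10 and (13), the squared Hellinger distances of these flips sum to at most
$$Cl^3n^2bh^3\le Cy^2/l^2 .$$
So their average total variation distance is $o(1)$. Assouad's lemma gives estimation risk
$$\Omega(h^2/l)=\Omega\big(n^{-4/5}b^{-2/5}/l^3\big).$$

### D.4. The Lower Bound for Ranking

Let $P_\sigma$ be the law of $\Pi$ given $\sigma$, averaged over $\xi$. Let $J_i(\sigma)$ be its Fisher information for $\sigma_i$.

**Lemma 12** *For every $\sigma$, we have $\sum_iJ_i(\sigma)\le Cn/l$.*

**Proof** Fix $\sigma$, and consider a row $i$ in strip $k$. The vector $v=\partial\theta_i/\partial\sigma_i$ equals $h$ on the slots $x_{c,k}$ and $0$ elsewhere. The score for $\sigma_i$ is
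$$\mathbb E\big[\langle v,Z_i^{\rm row}\rangle\mid\Pi\big]+\mathbb E\Big[\sum_jv_jZ^{\rm col}_{ij}\,\Big|\,\Pi\Big],$$
where $Z^{\rm row}$ and $Z^{\rm col}$ are the noise of the row agents and of the column agents. We bound the second moments of the two terms, summed over $i$.

*The column term.* Conditioning also on $\xi$ can only increase the second moment. Given $\xi$, the terms for different $j$ are orthogonal. By (12) and (13), the sum over $i$ is at most
$$h^2\,\mathbb E\|\mathbb E[Z^{\rm col}\mid\Pi,\xi]\|_F^2\le2h^2B\le2\sqrt n.$$

*The row term.* Following the side-information idea of Rahman and Wagner (2012), write the input of row $i$ as
$$X_i=Y+Z'/\sqrt2,\qquad Y=\theta_i+Z''/\sqrt2,$$
with independent standard Gaussian vectors $Z'$ and $Z''$. By the symmetry between them, the row term equals $\sqrt2\,\mathbb E[\langle v,Z'\rangle\mid\Pi]$.

Now reveal the levels of $\xi$ from the top down. The bits used by strip $k$ are the binary digits of the positions of its steps within their windows. Hence
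$$v=\mathbb Ev+\sum_{\ell<L}v^{(\ell)},\qquad v^{(\ell)}=\sum_c\eta_cg_c .$$
Here $\eta_c=2\xi_{c,\ell,\lfloor k/2^\ell\rfloor}-1$. The vector $g_c$ is determined by the higher levels $\xi_{>\ell}$. It equals $\pm h/2^{\ell+1}$ on the two halves of an interval of $2^{\ell+1}$ slots. The $g_c$ have disjoint supports, and
$$\|g_c\|^2=h^2d/2^{\ell+1},\qquad\|\mathbb Ev\|^2=yh^2d/2^L\le4d^2/n.$$
So $\mathbb Ev$ contributes at most $4d^2$ in total over all rows.

Fix $\ell$. Put $\zeta_c=\langle g_c,Z'\rangle/\|g_c\|$ and $U=(\Pi,Y,\xi_{>\ell})$. The vector $\zeta$ is standard Gaussian and independent of $(\xi,Y)$.

Given $(Y,\xi_{>\ell})$, the input of row $i$ is a function of $Z'$, which is independent of $\xi$ and of all other inputs. So $\Pi$ is the transcript of a protocol between two independent parties. It follows that $\eta$ and $\zeta$ are independent given $U$, and that
$$I(\zeta;U)\le\mathbb Eb_i .$$

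For $\eta$, the chain rule gives
$$I(\eta;U)\le I(\eta;\Pi\mid\xi_{>\ell})+I(\xi,\Pi;Y\mid\xi_{>\ell})=I(\eta;\Pi\mid\xi_{>\ell})+I(\xi;Y\mid\xi_{>\ell})+I(\Pi;Y\mid\xi).$$
The third term is at most $I(\Pi;X_i\mid\xi)\le\mathbb Eb_i$. Given $\xi_{>\ell}$, the row $\theta_i$ varies by at most $h$ on $y2^{\ell+1}d$ entries and is fixed elsewhere. So the capacity bound for the Gaussian channel shows that the second term is at most $h2^{\ell+1}d$.

For the first term we use the logarithmic Sobolev inequality on the cube (Gross, 1975):
$$\operatorname{Ent}(f^2)\le\tfrac12\sum_e\mathbb E\big(f(\xi)-f(\xi\oplus e)\big)^2,$$
where $e$ ranges over single-bit flips. Fix all levels except $\ell$. Apply the inequality to the square root of the probability of each transcript, and sum over transcripts. With Lemma 10, this gives
$$I(\xi_\ell;\Pi\mid\xi_{>\ell})\le I(\xi_\ell;\Pi\mid\xi_{\ne\ell})\le Cl^2h^22^\ell HB .$$
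Each vector $\eta$ is shared by at most $2^\ell H$ rows, and distinct ones are independent parts of $\xi_\ell$. So the first terms sum over $i$ to at most $Cl^2h^24^\ell H^2B$.

We can now apply Lemma 11. Using $\sum_i\mathbb Eb_i\le B$, then $2^\ell d\le nh$, and finally (13), we get
$$\begin{aligned}
\sum_i\mathbb E\big(\mathbb E[\langle v^{(\ell)},Z'\rangle\mid\Pi]\big)^2
&\le Cl^2\,\frac{h^2d}{2^\ell}\Big(B+nh2^\ell d+l^2h^24^\ell H^2B\Big)\\
&\le Cl^2\big(nbh^2d+nh^3d^2+l^4n^2bh^5d^2\big)\\
&\le Cl^2d\sqrt n .
\end{aligned}$$
By Cauchy–Schwarz over the at most $l$ parts of $v$, the row terms total at most $Cl^4d\sqrt n\le Cn/l$. ∎

Let $t_i(\Pi)\in[0,1]$ be any estimate of $\sigma_i$. Integration by parts and Cauchy–Schwarz give
$$\operatorname{Cov}(t_i,\sigma_i)=\mathbb E\Big[\tfrac12\sigma_i(1-\sigma_i)\,\partial_{\sigma_i}\mathbb E[t_i\mid\sigma]\Big]\le\tfrac18\,\mathbb E\sqrt{J_i(\sigma)}.$$
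At least $n/2$ rows lie in strips, so Lemma 12 implies
$$\sum_i\mathbb E(t_i-\sigma_i)^2\ge\sum_i\Big(\tfrac1{12}-\tfrac14\,\mathbb E\sqrt{J_i}\Big)=\Omega(n). \tag{14}$$

A ranking provides such estimates. If row $i$ of strip $k$ is placed at position $u$, let $t_i=\operatorname{clip}(u/H-k)$. Compare row $i$ with the row that truly belongs at position $u$, and note that $\|v\|^2=hd$.

- If that row is outside strip $k$, the chain order shows that their squared distance in $\theta$ is at least $hd\,(t_i-\sigma_i)^2$.
- If it is in strip $k$, the squared distance is $hd\,(\sigma_{(u)}-\sigma_i)^2$, where $\sigma_{(u)}$ is the corresponding order statistic of the strip.

The squared differences between $\sigma_{(u)}$ and $u/H-k$ have total expectation $O(n/H)=o(n)$ over all positions. So by (14), the expected total squared distance in $\theta$ is $\Omega(nhd)$. The ranking risk is therefore
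$$\Omega\Big(\frac{hd}{nl}\Big)=\Omega\big(n^{-9/10}b^{-1/5}/l^7\big).$$

### D.5. Strongly Stochastically Transitive Matrices

Let $A$ be the instance above in dimension $n/2$. Its entries lie in $[1/2,1]$, so
$$\begin{pmatrix}\tfrac12&A\\ 1-A^\top&\tfrac12\end{pmatrix}\in\mathsf{SST},$$
where scalars denote constant blocks. The agents for $A$ can simulate all agents for this matrix if $\lambda$ is doubled. The budget is $(n/2)(2b)$, and $2b\le3\sqrt{n/2}$.

The estimation bound carries over by restricting to the block $A$. For ranking, restrict to the columns of that block. There the remaining rows equal $1/2$, so they lie below every row of $A$. The argument of Section D.4 then applies with positions shifted by $n/2$.

Since $\mathsf{Row}$ and $\mathsf{SST}$ are contained in $\mathsf{Perm}$, this completes the proof of Theorem 1. ∎
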